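\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cW}{\mathcal W}
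\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\title{Agency Problems under Many Small Attacks:\\ Diffusion Limit of Max-Min Contracts and Orthogonal Incentives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a max-min agency problem in which the principal observes a log of incidents of finitely many types. Small incidents have size $N^{-1/2}$ and rates of order $N$, while large ones have size and rate of order one. The agent and a hidden attacker both act on the rates, hence on the drift and the volatility of the diffusion limit. We prove that the principal's value over all square-integrable contracts converges as $N\to\infty$. The limit is the unique viscosity solution, in a class of linear growth, of an explicit integro-Hamilton--Jacobi--Bellman--Isaacs (HJBI) equation.

We assume that the agent's marginal utility is nonconstant, bounded and bounded away from zero, and that his incentive constraints do not depend on the state. The theorem covers three classes of models: convex models with a polytope of efforts and effort-independent attack directions; finite action sets with generic costs; and symmetric up/down incidents with arbitrary compact action sets. In the last class the limit is the HJBI equation used under volatility ambiguity, extended to a volatility that both players control. In general it is a different equation, in which the risky part of the pay must be orthogonal to the directions of attack. When effort moves only the drift of the small incidents and the attacker moves only their leading rates, the cost of incentives is the inverse of a semiparametric efficient information. An arbitrarily small ambiguity can then destroy all incentives.
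\end{abstract}

\section{Introduction}

In their survey of the economics of information security, Anderson and Moore \cite{AM} observe that \textit{``security failure is caused at least as often by bad incentives as by bad design''}. A holding company that wants to correct the incentives of a subsidiary has plenty of data on which to write a contract. Besides a few major breaches, its logs record a large number of scans, phishing attempts and minor infections. The difficulty is that the attacker writes part of the log. More alerts may mean less protection, or a stronger attack.

Mastrolia and Yan \cite{MY} model the major breaches by jumps and summarize the background activity by a Brownian motion with ambiguous volatility. They identify the principal's value with the solution of an integro-HJBI equation. To do so they assume an Isaacs condition, a localization of the Hamiltonian, a comparison principle, and that elementary controls entail no loss. One question comes before these hypotheses. Does the equation describe the contracting problem for the many small attacks that the Brownian motion stands for? If it does not, which equation does, and which statistic of the log should the contract use? This work answers these questions.

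\subsection{Incentives and frequent incidents}

In continuous-time agency theory \cite{HM,San,CPT}, a contract is described by the sensitivities of the continuation utility of the agent (he), which the principal (she) then chooses. Under volatility ambiguity these are a sensitivity $z$ to the output, a sensitivity $\gamma$ to its quadratic variation, and a sensitivity $u$ to its jumps \cite{MP,Sung,HSM,MY}. We start one level below, with a payment for each type of incident.

\paragraph{Stochastic control contributions.}
Given an effort $a$ and an attack $h$, small incidents of type $e$ arrive at rate
\[
N\lambda_e(a,h)+\sqrt N\,\ell_e(a,h)
\]
and move a signal by $\beta_e/\sqrt N$. In the limit, $\lambda$ determines the covariance of the signal and $\ell$ its drift. The bilevel problem is
\[
V_0^N=\sup_{\xi,\,\widehat\alpha}\ \inf_{\eta}\ \E^{\widehat\alpha,\eta}\Big[F^P(X_T)-\xi-\int_0^TC^P(X_s,\widehat\alpha_s,\eta_s)\,ds\Big],
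\]
where the contract $\xi$ is acceptable to the agent and $\widehat\alpha$ is one of his max-min best responses. For each $N$ all priors are equivalent, so this problem involves no choice of a non-dominated formulation.

Our main result, Theorem \ref{thm:main}, identifies $\lim_NV_0^N$ under Assumptions \ref{ass:data} and \ref{ass:structure}. Up to a vanishing loss, an incident of type $e$ changes the agent's utility by
\[
\frac{f_e}{\sqrt N}+\frac{\psi_e}{N}.
\]
The vector $f$ replaces $z$, and the vector $\psi$ replaces $\gamma$. The loading $f$ must satisfy
\begin{equation}\label{eq:orth}
f\cdot\big(\lambda(a,h)-\lambda(a,h')\big)=0\qquad\text{for all attacks }h,h'.
\end{equation}
Otherwise the worst cases of the two parties differ, and the principal loses an amount of order $\sqrt N$. When the incidents are symmetric up and down moves, the limit is the $(z,u,\gamma)$ equation, with no convexity, Isaacs or uniqueness condition on the agent's problem. Its solution is the smallest limit among our models with the same drift and diagonal covariance (Corollary \ref{cor:gamma}).

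\paragraph{Cyber risk and informativeness under ambiguity.}
In statistics, \eqref{eq:orth} is Neyman's orthogonality to a nuisance parameter \cite{Ney}. Here the nuisance parameter may change after every observation. Suppose that $\ell$ is linear in the effort, that $\lambda$ does not depend on the effort, and that the attack affects the agent only through $\lambda$. Theorem \ref{thm:score} then shows that the optimal loading is the sum of a risk-sharing term and an efficient score. For a scalar effort and a log that serves only for monitoring, the whole log is summarized by one number, the least favorable efficient information (Corollary \ref{cor:info}).

\subsection{Comparison with the literature}

\begin{itemize}
\item \textit{Contracts under ambiguity.} The diffusion model is due to Mastrolia and Possama\"i \cite{MP}, Sung \cite{Sung} and Hern\'andez-Santib\'a\~nez and Mastrolia \cite{HSM}. Jumps are added in \cite{MY}. The idea that a contract should align the worst cases of the two parties appears in \cite{Sung}. In these works only Nature controls the volatility. Remark 3.2 of the arXiv version of \cite{HSM} explains why their method, based on second order backward SDEs (2BSDEs), stops when the agent controls it too. We allow both players to control it, by passing to the limit in ordinary BSDEs. Without ambiguity, the scope of the $(z,\gamma)$ parametrization is examined in \cite{CH,CHPT}. Volatility ambiguity is derived from discrete models in \cite{DNS} for a fixed payoff, and heuristically in \cite{Han} for preferences.

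\item \textit{Limits of agency problems.} Hellwig and Schmidt \cite{HS} approximate the model of \cite{HM}. Sadzik and Stacchetti \cite{SS} show, for drift control, that the limit depends on the law of the noise and not only on its variance, and they bring out the role of Fisher information. The closest work is that of Ekren and Nadtochiy \cite{EN}. They obtain the usual HJB equation as the limit of tree models that are minimal, in the sense that every function of one step is a quadratic polynomial. They also give a non-minimal example whose limit is the first best. These papers have no adversary. Working with point processes in place of trees, we identify the limit without minimality and in the presence of an adversary. Our Hamiltonian need not be convex, so the smoothing of supersolutions used in \cite{EN} is not available.

\item \textit{Statistics.} Efficient scores \cite{BKRW}, least favorable information \cite{Hub} and clipped scores \cite{Hub,Rie} are classical. What we add is that they solve a dynamic max-min contracting problem. This gives a counterpart under ambiguity of Holmstr\"om's informativeness principle \cite{Hol79}.
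\end{itemize}

The proof has two new ingredients.
\begin{enumerate}
\item We compute the limit of the incentive constraints, which act on two scales (Proposition \ref{prop:sets}).
\item We show that unbounded payments do not survive in the limit, although neither the contracts nor their sensitivities are bounded a priori (Theorem \ref{thm:semi}).
\end{enumerate}
The tools are relaxed limits \cite{BP}, weak dynamic programming \cite{BT}, concave envelopes \cite{ALL} and perturbation by a strict supersolution \cite{IL}. We give no rate of convergence. Nor do we claim that the limit is the value of a non-dominated diffusion problem: our object is the limit of the problems with finite rates.

Section \ref{sec:model} sets up the model. Section \ref{sec:agent} solves the agent's problem and describes the limiting incentive constraints. Section \ref{sec:principal} contains the convergence theorem, and Section \ref{sec:cyber} applies it to cyber risk. The longer proofs are in the appendices.

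\section{The model and the bilevel max-min problem}\label{sec:model}

\subsection{Canonical process}

Fix $T>0$, a finite set $E$ of types of small incidents, and a finite, possibly empty, set $E'$ of types of large incidents. Let $\cN=(\cN^i)_{i\in E\cup E'}$ be the canonical counting process. Under $\PP^0$ its coordinates are independent Poisson processes of rate one, and $\mathbb F$ is its completed filtration. All players observe $\cN$.

Each $e\in E$ has a size $\beta_e\in\R^m$. The size may be zero, as for an alert that causes no damage. For a scale parameter $N$ and a vector $\bar\beta$ specified below, the signal $Z^N$ and the state $X\in\R^n$ are defined pathwise by $X_0=x_0$ and
\begin{align*}
Z^N_t&=\frac1{\sqrt N}\sum_{e\in E}\beta_e\,\cN^e_t-\sqrt N\,\bar\beta\,t,\\
dX_t&=b^0(X_t)\,dt+B(X_{t-})\,dZ^N_t+\sum_{j\in E'}\theta_j(X_{t-})\,d\cN^j_t .
\end{align*}

\subsection{Admissible controls and change of measure}

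Efforts $\alpha$ and attacks $\eta$ are predictable processes with values in compact metric spaces $A$ and $H$. Under $\PP^{\alpha,\eta}$ the intensities of $\cN^e$ and $\cN^j$ are $\lambda^N_e(\alpha_t,\eta_t)$ and $\nu_j(X_{t-},\alpha_t,\eta_t)$, where
\[
\lambda^N_e(a,h):=N\lambda_e(a,h)+\sqrt N\,\ell_e(a,h).
\]
The terminal rewards are $F^A,F^P$, the running costs are $C^A,C^P$, and the agent's utility is $U^A$. The following assumption is in force throughout.

\begin{assumption}[Data of the model]\label{ass:data}\
\begin{enumerate}
\item The maps $\lambda:A\times H\to(0,\infty)^E$ and $\ell:A\times H\to\R^E$ are continuous. The vector $\bar\beta:=\sum_e\beta_e\lambda_e(a,h)$ does not depend on $(a,h)$. The space
\[
\cO:=\{f\in\R^E:\ f\cdot\lambda(a,h)\text{ does not depend on }(a,h)\}
\]
is not $\{0\}$.
\item We have $\nu(x,a,h)=\nu^0(x)+\nu^1(a,h)$ and $C^A(x,a,h)=c^0(x)+c^1(a,h)$, with $\nu^1,c^1$ continuous and $\inf\nu_j>0$. The functions $b^0,B,\theta_j,\nu^0,c^0,F^A,F^P$ are bounded and Lipschitz. The function $C^P(x,a,h)$ is bounded, continuous, and Lipschitz in $x$ uniformly in $(a,h)$.
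\item $U^A$ is a concave increasing bijection of $\R$. The slopes $s_-$ and $s_+$ of its inverse $\Phi:=(U^A)^{-1}$ at $-\infty$ and $+\infty$ satisfy $0<s_-<s_+<\infty$.
\end{enumerate}
\end{assumption}

The condition on $\bar\beta$ keeps the drift of $Z^N$ bounded. It implies that $(z\cdot\beta_e)_e\in\cO$ for every $z\in\R^m$, so $\cO\ne\{0\}$ as soon as one $\beta_e$ is nonzero.

We take $N$ so large that $\lambda^N_e\ge N\lambda_e/2$. Then $\PP^{\alpha,\eta}$ is equivalent to $\PP^0$, and its density is a square-integrable Dol\'eans--Dade exponential. Under this measure $Z^N$ has drift $b^1$ and covariance rate $\Sigma^1+O(N^{-1/2})$, where
\[
b^1(a,h):=\sum_e\beta_e\,\ell_e(a,h),\qquad \Sigma^1(a,h):=\sum_e\beta_e\beta_e^\top\lambda_e(a,h).
\]
Set $b:=b^0+Bb^1$. Uniformly in $N,\alpha,\eta$ we have
\begin{equation}\label{eq:moment}
\E^{\alpha,\eta}|X_s-X_t|\le C\sqrt{s-t},\qquad t\le s\le T.
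\end{equation}

\subsection{Bilevel optimization}

A contract is any $\xi\in L^2(\mathcal F_T,\PP^0)$. The agent's value is
\[
V^A(\xi):=\sup_\alpha\inf_\eta\ \E^{\alpha,\eta}\Big[U^A(\xi)+F^A(X_T)-\int_0^TC^A(X_s,\alpha_s,\eta_s)\,ds\Big],
\]
and a best response is an effort that attains the supremum. For a reservation utility $R_0$, the principal solves
\begin{equation}\label{eq:principal}
\begin{aligned}
V_0^N:=&\ \sup_{\xi,\,\widehat\alpha}\ \inf_\eta\ \E^{\widehat\alpha,\eta}\Big[F^P(X_T)-\xi-\int_0^TC^P(X_s,\widehat\alpha_s,\eta_s)\,ds\Big]\\
\text{subject to}\quad&\text{(IC)}\ \ \widehat\alpha\text{ is a best response to }\xi,\qquad \text{(IR)}\ \ V^A(\xi)\ge R_0 .
\end{aligned}
\end{equation}

\section{Solving the agent's problem on two scales}\label{sec:agent}

\subsection{Agent driver and best responses}

For $\psi,f\in\R^E$ and $u\in\R^{E'}$ set
\begin{align*}
G(\psi,f,u;a,h)&:=\psi\cdot\lambda(a,h)+f\cdot\ell(a,h)+u\cdot\nu^1(a,h)-c^1(a,h),\\
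G^*(\psi,f,u)&:=\max_{a\in A}\min_{h\in H}G(\psi,f,u;a,h).
\end{align*}

\begin{definition}
The triple $(\psi,f,u)$ \emph{implements} $(a,k)\in A\times C(H)$ if $a$ attains the maximum in $G^*$ and
\[
k(h)=G(\psi,f,u;a,h)-G^*(\psi,f,u),\qquad h\in H.
\]
We call $k$ the \emph{rent}, and we set
\[
\cC_N:=\big\{\pi=(f,u,a,k):\ (\sqrt Nf,f,u)\text{ implements }(a,k)\big\}.
\]
\end{definition}

The rent is nonnegative and its minimum is zero. It is what the agent gains when the attack is not his worst case, and it plays the role of the nondecreasing process of a 2BSDE. Convergence and boundedness of quadruples $\pi$ refer to the supremum norm for $k$.

For $y\in\R$ and predictable $(f,u)\in L^2(dt\otimes\PP^0)$, define $Y$ by $Y_0=y$ and
\begin{equation}\label{eq:Y}
\begin{aligned}
dY_t={}&-\big[G^*(\sqrt Nf_t,f_t,u_t)+u_t\cdot\nu^0(X_t)-c^0(X_t)\big]dt\\
&+\sum_{e\in E}\frac{f_{t,e}}{\sqrt N}\,d\cN^e_t+\sum_{j\in E'}u_{t,j}\,d\cN^j_t .
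\end{aligned}
\end{equation}
The next statement follows from the usual BSDE argument for games \cite{HL}.

\begin{proposition}\label{prop:agent}
The relation $U^A(\xi)+F^A(X_T)=Y_T$ is a bijection between contracts and triples $(y,f,u)$. We have $V^A(\xi)=y$. An effort $\alpha$ is a best response if and only if $\alpha_t$ attains the maximum in $G^*(\sqrt Nf_t,f_t,u_t)$, $dt\otimes\PP^0$-a.e.
\end{proposition}

\subsection{The limiting incentive constraints}

The \emph{attack space} at effort $a$ is
\[
\cT(a):=\mathrm{span}\{\lambda(a,h)-\lambda(a,h'):\ h,h'\in H\}\subset\R^E .
\]

\begin{assumption}[Structure of the agent's problem]\label{ass:structure}
One of the following holds.
\begin{itemize}
\item[\rm(C)] \emph{Convex models.} $A$ is a polytope with nonempty interior in $\R^d$. The maps $\lambda,\ell,\nu^1$ are affine in $a$. The cost $c^1$ is strictly convex in $a$, and Lipschitz in $a$ uniformly in $h$. The space $\cT(a)=\cT$ does not depend on $a$.
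\item[\rm(F)] \emph{Finite models.} $A$ and $H$ are finite, and $c^1(a,h)=c(a,h)+\delta_a$. Here $c$ is arbitrary, and $\delta\in\R^A$ lies outside a Lebesgue-null set determined by $(\lambda,\ell,\nu^1,c)$ and described in Appendix \ref{app:agent}.
\item[\rm(B)] \emph{Binary models.} $E=\{\pm1,\dots,\pm m\}$, the sizes $\beta_i=-\beta_{-i}$, $1\le i\le m$, form the canonical basis of $\R^m$, and $\lambda_{-i}=\lambda_i$, $\ell_{-i}=-\ell_i$.
\end{itemize}
\end{assumption}

The last condition in (C) holds, for instance, if $\lambda$ is the sum of a function of $a$ and a function of $h$. Every continuous drift $b^1$ and every continuous diagonal covariance $\Sigma^1>0$ come from a binary model, with $\lambda_{\pm i}=\Sigma^1_{ii}/2$ and $\ell_{\pm i}=\pm b^1_i/2$.

\begin{definition}\label{def:C}
Let $\cC^\Gamma$ be the set of $(f,u,a,k)$ such that $(\psi,f,u)$ implements $(a,k)$, where
\[
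f_e=z\cdot\beta_e,\qquad \psi_e=\tfrac12\beta_e^\top\gamma\beta_e
\]
for some $z\in\R^m$ and some symmetric matrix $\gamma$. In case (B), set $\cC:=\cC^\Gamma$. In cases (C) and (F), set
\[
\cC:=\big\{(f,u,a,k):\ \exists\,\psi\in\R^E\ \ \forall s\ge0,\ \ (\psi+sf,f,u)\text{ implements }(a,k)\big\}.
\]
\end{definition}

In all cases $\cC^\Gamma\subset\cC$, because adding an element of $\cO$ to $\psi$ changes $G$ by a constant.

The parameter $s$ stands for $\sqrt N$. As the rent may not depend on $s$, every element of $\cC$ satisfies \eqref{eq:orth}. As the effort may not depend on $s$ either, $a$ must be max-min optimal for $f\cdot\lambda$. Ties at this first scale are settled at the second scale by $G(\psi,f,u;\cdot)$.

\begin{proposition}\label{prop:sets}
Let Assumption \ref{ass:structure} hold.
\begin{itemize}
\item[\rm(i)] Every $\pi\in\cC$ is the limit of a sequence $\pi_N\in\cC_N$.
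\item[\rm(ii)] In cases {\rm(C)} and {\rm(F)}, let $\pi_N\in\cC_N$ be bounded along a sequence $N\to\infty$. Then a subsequence converges to an element of $\cC$.
\item[\rm(iii)] In case {\rm(B)}, if $(f,u,a,k)\in\cC_N$ then $(f^{\rm odd},u,a,k)\in\cC$, where $f^{\rm odd}_i:=(f_i-f_{-i})/2$.
\end{itemize}
\end{proposition}

Both propositions are proved in Appendix \ref{app:agent}.

\section{Optimal contract, diffusion limit, and viscosity characterization}\label{sec:principal}

By Proposition \ref{prop:agent}, a contract together with a best response amounts to a number $y$ and a predictable $\cC_N$-valued process $\pi=(f,u,\alpha,k)$ with $(f,u)$ square-integrable. We call such a process a \emph{control}.

Write $p=(t,x,y)$. Start $(X,Y)$ from $(x,y)$ at time $t$, and let all controls depend only on the increments of $\cN$ after $t$. With
\[
g(x,y):=F^P(x)-\Phi\big(y-F^A(x)\big),
\]
define
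\[
J^N(p;\pi):=\inf_\eta\E^{\alpha,\eta}\Big[g(X_T,Y_T)-\int_t^TC^P(X_s,\alpha_s,\eta_s)\,ds\Big],\qquad V^N(p):=\sup_\pi J^N(p;\pi).
\]
Since $g$ decreases in $y$, the value of \eqref{eq:principal} is $V_0^N=V^N(0,x_0,R_0)$.

\subsection{The limiting integro-HJBI equation}

Let $\pi=(f,u,a,k)$ and $q=(q_x,q_y)\in\R^n\times\R$. Let $M$ be a symmetric matrix of size $n+1$, and let $w$ be a function of $p$. Put $d_e:=(B(x)\beta_e,f_e)\in\R^{n+1}$ and
\begin{align*}
\cR^{\pi,h}(p,q,w):={}&b(x,a,h)\cdot q_x+\big(C^A(x,a,h)+k(h)\big)q_y-C^P(x,a,h)\\
&+\sum_{j\in E'}\nu_j(x,a,h)\big[w(t,x+\theta_j(x),y+u_j)-w(p)-u_jq_y\big],\\
\cL^{\pi,h}(p,q,M,w):={}&\cR^{\pi,h}(p,q,w)+\frac12\sum_{e\in E}\lambda_e(a,h)\,d_e^\top Md_e,\\
\cQ(p,q,M,w):={}&\sup_{\pi\in\cC}\min_{h\in H}\cL^{\pi,h}(p,q,M,w).
\end{align*}
With $D$ denoting derivatives in $(x,y)$, the equation is
\begin{equation}\label{eq:HJBI}
-\partial_tv-\cQ(p,Dv,D^2v,v)=0\quad\text{for }0<t<T,\qquad v(T,\cdot)=g .
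\end{equation}

Let $\cW$ be the class of functions $w$ on $[0,T]\times\R^n\times\R$ such that $w(t,x,y)+\Phi(y)$ is bounded and all difference quotients of $w$ in $y$ lie in $[-s_+,-s_-]$.

\begin{definition}\label{def:visc}
Below, $\varphi$ is any $C^2$ function and $p$ is any point with $0<t<T$. Write
\[
\mathcal E:=\partial_t\varphi(p)+\cQ\big(p,D\varphi(p),D^2\varphi(p),w\big).
\]
A lower semicontinuous $w\in\cW$ is a \emph{supersolution} if $\mathcal E\le0$ whenever $w-\varphi$ has a local minimum at $p$. An upper semicontinuous $w\in\cW$ is a \emph{subsolution} if $\mathcal E\ge0$ whenever $w-\varphi$ has a local maximum at $p$ and $\varphi_{yy}(p)<0$. A \emph{solution} is both, and equals $g$ at time $T$.
\end{definition}

The restriction to $\varphi_{yy}<0$ is the usual convention for a singular Hamiltonian. Indeed $\cQ=+\infty$ as soon as $M_{yy}>0$ (Lemma \ref{lem:ham}), so its upper semicontinuous envelope is infinite for $M_{yy}\ge0$.

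\subsection{Relaxed limits and semisolutions}

Define
\[
v^-(p):=\liminf_{N\to\infty,\ p'\to p}V^N(p'),\qquad v^+(p):=\limsup_{N\to\infty,\ p'\to p}V^N(p').
\]
Let $\widehat v$ be the infimum of all upper semicontinuous functions that are concave in $y$ and lie above $v^+$. It has these three properties itself.

\begin{theorem}\label{thm:semi}
Under Assumption \ref{ass:structure}, $v^-$ is a supersolution and $\widehat v$ is a subsolution of \eqref{eq:HJBI}. Both equal $g$ at time $T$.
\end{theorem}

The proof is in Appendix \ref{app:semi}. The envelope is needed because, for finite $N$, the principal may attach a payment of order one to a small incident. A local test function does not detect the cost of such a payment, but concavity does.

\subsection{Comparison and identification}

\begin{proposition}\label{prop:comparison}
Under Assumption \ref{ass:structure}, let $v$ be a subsolution and $w$ a supersolution with $v(T,\cdot)\le w(T,\cdot)$. Then $v\le w$ for $0<t\le T$.
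\end{proposition}

The proof is in Appendix \ref{app:comparison}. We can now state the main result.

\begin{theorem}[Diffusion limit]\label{thm:main}
Under Assumptions \ref{ass:data} and \ref{ass:structure}, equation \eqref{eq:HJBI} has a unique solution $v$ in $\cW$. It is concave in $y$, and $V^N\to v$ locally uniformly on $[0,T]\times\R^n\times\R$. In particular
\[
\lim_{N\to\infty}V_0^N=v(0,x_0,R_0).
\]
\end{theorem}

\begin{proof}
We have $v^-\le v^+\le\widehat v$. Theorem \ref{thm:semi} and Proposition \ref{prop:comparison} give $\widehat v\le v^-$ for $t>0$. So the three functions coincide there, and the convergence is locally uniform. As $V^N$ depends on time only through $T-t$, the same argument with horizon $T+1$ covers $t=0$. Uniqueness follows from Proposition \ref{prop:comparison} and continuity.
\end{proof}

\begin{remark}[Finite models with arbitrary costs]
If $A$ and $H$ are finite, $V^N$ converges even without the genericity condition. The set $\{(N,\pi):\pi\in\cC_N\}$, with $N$ real, is semialgebraic. Hence $N\mapsto\mathrm{dist}(\pi,\cC_N)$ is semialgebraic, and has a limit in $[0,\infty]$. Redefine $\cC$ as the set where this limit is zero. It satisfies (i) and (ii) of Proposition \ref{prop:sets}, and it contains the controls used in Lemma \ref{lem:ham}(iii). Appendices \ref{app:semi} and \ref{app:comparison} use nothing else about $\cC$.
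\end{remark}

Let $\cQ^\Gamma$ be $\cQ$ with $\cC^\Gamma$ in place of $\cC$. For an element of $\cC^\Gamma$,
\[
G=\tfrac12\Tr(\gamma\Sigma^1)+z\cdot b^1+u\cdot\nu^1-c^1,\qquad
\sum_e\lambda_ed_ed_e^\top=\begin{pmatrix}B\Sigma^1B^\top&B\Sigma^1z\\ z^\top\Sigma^1B^\top&z^\top\Sigma^1z\end{pmatrix}.
\]
So $\cQ^\Gamma$ depends on the small incidents only through $b^1$ and $\Sigma^1$.

Suppose that $B(x)$ is injective, that $\Sigma^1$ does not depend on $a$, and that $G$ is additively separable in $(a,h)$. After the substitution $(z,\gamma)\to(B^\top z,B^\top\gamma B)$, the operator $\cQ^\Gamma$ is then that of \cite[Section 4.1]{MY}, without discounting and with $u$ indexed by the type of the incident. In general it is the extension of that operator to a volatility $\Sigma^1(a,h)$.

\begin{corollary}[The $(z,u,\gamma)$ equation]\label{cor:gamma}\
\begin{itemize}
\item[\rm(i)] In every binary model, $V^N$ converges to the unique solution $v^\Gamma$ of \eqref{eq:HJBI} with $\cQ^\Gamma$ in place of $\cQ$.
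\item[\rm(ii)] Consider any model satisfying Assumption \ref{ass:structure} in which $\Sigma^1(a,h)$ is diagonal and invertible. Then $v\ge v^\Gamma$, where $v^\Gamma$ is the limit for the binary model with the same $b^1$, $\Sigma^1$ and remaining data.
\end{itemize}
\end{corollary}

\begin{proof}
Part (i) is Theorem \ref{thm:main} in case (B). In (ii) the two models have the same $\cQ^\Gamma$, and $\cQ^\Gamma\le\cQ$. So $v$ is a supersolution for the binary model, and Proposition \ref{prop:comparison} applies.
\end{proof}

The inequality in (ii) can be strict, as Example \ref{ex:collapse} shows.

\section{Application to cyber risk monitoring}\label{sec:cyber}

\subsection{Orthogonal incentives and efficient information}

The principal is now a holding company, and the agent is a subsidiary that protects a cluster. We consider a strong attacker and a marginal protection effort.

\begin{assumption}\label{ass:sep}
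Case {\rm(C)} holds, $\lambda=\lambda(h)$, and $\ell=La$ for a matrix $L$ with rows $(L_e)_{e\in E}$. The functions $\nu^1$ and $c^1$ do not depend on $h$.
\end{assumption}

Then $\cO=\cT^\perp$. For a probability $\mu$ on $H$, let $\lambda(\mu)$ and $\Sigma^1(\mu)$ denote averages under $\mu$. Equip $\R^E$ with the inner product $\langle f,f'\rangle_\mu:=\sum_e\lambda_e(\mu)f_ef'_e$.

The score of the effort direction $a\in\R^d$ is the vector $(L_ea/\lambda_e(\mu))_e$. The \emph{efficient score} $S_\mu a$ is its orthogonal projection on $\cO$. The \emph{efficient information} is the matrix $I(\mu):=S_\mu^*S_\mu$. Since the orthogonal complement of $\cO$ consists of the vectors $(\tau_e/\lambda_e(\mu))_e$ with $\tau\in\cT$,
\[
a^\top I(\mu)\,a=\min_{\tau\in\cT}\sum_{e\in E}\frac{(L_ea-\tau_e)^2}{\lambda_e(\mu)} .
\]
We write $I(\mu)^\dagger$ for its pseudoinverse. For $z\in\R^d$, let $\widehat a(z,u)$ be the maximizer of $z\cdot a+u\cdot\nu^1(a)-c^1(a)$. Let $\cR^{z,u,h}$ denote $\cR^{\pi,h}(p,q,w)$ with $a=\widehat a(z,u)$ and $k=0$.

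\begin{theorem}\label{thm:score}
Let Assumption \ref{ass:sep} hold, and let $q_y<0$ and $M_{yy}<0$. Set
\[
r:=-M_{xy}/M_{yy},\qquad f^r_e:=r\cdot B(x)\beta_e,\qquad z^r:=L^\top f^r .
\]
Then
\begin{multline*}
\cQ(p,q,M,w)=\sup_{z\in L^\top\cO,\ u}\ \min_\mu\Big\{\frac{M_{yy}}2\,(z-z^r)^\top I(\mu)^\dagger(z-z^r)\\
+\frac12\Tr\big[B\Sigma^1(\mu)B^\top(M_{xx}-M_{yy}rr^\top)\big]+\int_H\cR^{z,u,h}\,\mu(dh)\Big\}.
\end{multline*}
For given $(z,u)$ and a minimizer $\mu^*$, the best loading with $L^\top f=z$ is
\[
f=f^r+S_{\mu^*}I(\mu^*)^\dagger(z-z^r).
\]
\end{theorem}

\begin{proof}
The elements of $\cC$ are the quadruples with $f\in\cO$, $a=\widehat a(L^\top f,u)$ and $k=\psi\cdot\lambda-\min_H\psi\cdot\lambda$ for some $\psi$. As $q_y<0$, the choice $k=0$ is best.

Fix $u$ and $z=L^\top f$. We have $f^r\in\cO$ and
\[
d_e^\top Md_e=(B\beta_e)^\top(M_{xx}-M_{yy}rr^\top)B\beta_e+M_{yy}(f_e-f^r_e)^2 .
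\]
Replace the minimum over $h$ by a minimum over $\mu$. The criterion is affine and weakly continuous in $\mu$. It is strictly concave in $f$, and tends to $-\infty$ as $|f|\to\infty$, uniformly in $\mu$. By the minimax theorem it has a saddle point.

For fixed $\mu$ it remains to minimize $\langle f',f'\rangle_\mu$ over $f'=f-f^r\in\cO$, subject to $L^\top f'=z-z^r$. On $\cO$ we have $L^\top=S_\mu^*$. The solution of least norm is therefore $S_\mu I(\mu)^\dagger(z-z^r)$, and its squared norm is $(z-z^r)^\top I(\mu)^\dagger(z-z^r)$.
\end{proof}

The term $f^r$ is linear in the size of the incident and shares risk. The second term provides the remaining incentives.

\begin{corollary}[Informativeness under ambiguity]\label{cor:info}
In addition to Assumption \ref{ass:sep}, let $d=1$, let $\beta_e=0$ for all $e$, and let $C^P$ be independent of $h$. Set
\[
I_*:=\min_\mu\ \min_{\tau\in\cT}\ \sum_{e\in E}\frac{(L_e-\tau_e)^2}{\lambda_e(\mu)},
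\]
and let $\mu^*$ be a minimizer.
\begin{itemize}
\item[\rm(i)] The limit $v$ depends on $(E,H,\lambda,L)$ only through $I_*$, and is nondecreasing in $I_*$.
\item[\rm(ii)] If $I_*>0$, then \eqref{eq:HJBI} is the HJB equation of the agency problem without ambiguity in which the small incidents are replaced by a signal with increments $\alpha_t\,dt+I_*^{-1/2}dW_t$, where $W$ is a Brownian motion.
\item[\rm(iii)] If $I_*>0$, let $f^*:=S_{\mu^*}/I_*\in\R^E$. The limit is unchanged when contracts may use the small incidents only through the scalar process $\sum_ef^*_e\cN^e$.
\end{itemize}
\end{corollary}

\begin{proof}
Test functions of elements of $\cW$ have $q_y<0$. Here $\cR^{z,u}$ does not depend on $h$. For $M_{yy}\le0$,
\[
\cQ=\sup_{z,u}\Big\{\frac{z^2}{2I_*}M_{yy}+\cR^{z,u}\Big\},
\]
where $z=0$ and the first term is absent if $I_*=0$. This is Theorem \ref{thm:score} when $M_{yy}<0$, and is immediate when $M_{yy}=0$. For $M_{yy}>0$ we have $\cQ=+\infty$. This gives (ii), and (i) follows from Proposition \ref{prop:comparison}.

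For (iii), restrict the controls to $f=zf^*$, with $(z,u)$ predictable for the filtration generated by $\sum_ef^*_e\cN^e$ and the large incidents. The quadruples $(zf^*,u,\widehat a(z,u),0)$ belong to every $\cC_N$, and they suffice to compute $\cQ$. The restricted class is stable under the pasting of Lemma \ref{lem:dpp}(iii). So Steps 1 and 2 in the proof of Theorem \ref{thm:semi} apply to the restricted values. Their lower relaxed limit is a supersolution, hence is at least $v$. We conclude as in Theorem \ref{thm:main}.
\end{proof}

\subsection{Three examples}

\begin{example}[Internal and external incidents]
In Corollary \ref{cor:info}, let $E=\{\mathrm{int},\mathrm{ext}\}$, $\lambda(h)=h\,(\kappa_i,\kappa_e)$ and $L=(-1,0)$. Protection thus reduces only the internal incidents. If $h$ is known, then $f^*=(-1,0)$ and $I_*=1/(h\kappa_i)$. External incidents are ignored, as the informativeness principle \cite{Hol79} prescribes.

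If instead $H=[h_-,h_+]$ with $0<h_-<h_+$, then $\cO$ is spanned by $(\kappa_e,-\kappa_i)$. Hence
\[
f^*=\Big(-1,\frac{\kappa_i}{\kappa_e}\Big),\qquad I_*=\frac1{h_+\kappa_i}\cdot\frac{\kappa_e}{\kappa_i+\kappa_e}.
\]
The subsidiary receives a bonus for each external incident. This resembles relative performance evaluation \cite{Hol82}, but the bonus does not vanish as $h_+-h_-\to0$. The calibration of \cite{MY} puts no weight on external jumps, since the subsidiary does not control them. For the frequent incidents of this example, that restriction would force $f=0$ in \eqref{eq:orth}.
\end{example}

\begin{example}[A small ambiguity can destroy all incentives]\label{ex:collapse}
Let $E'=\emptyset$, $A=[0,1]$, $C^A=a^2/2$, $C^P=-a$ and $F^A=F^P=0$. Let $\Phi$ be $C^2$ with $\Phi''\le K$. Take $E=\{+,-,\circ\}$. The first two types are pure noise, with $\beta_\pm=\pm1$, $\lambda_\pm=1/2$ and $\ell_\pm=0$. The third is an alert, with
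\[
\beta_\circ=0,\qquad \ell_\circ=-a,\qquad \lambda_\circ=h\in[1-\rho,1+\rho].
\]

If $0<\rho<1$, then \eqref{eq:orth} forces $f_\circ=0$, so $a=0$ throughout $\cC$. The function $-\Phi(y)$ solves \eqref{eq:HJBI} classically, and $v=-\Phi$. For the same reason $v^\Gamma=-\Phi$.

If $\rho=0$, use the constant loading $f=(0,0,-z)$ with $0<z\le1$. The agent chooses $a=z$. The variable $Y_T-y$ has mean $(T-t)z^2/2$ and variance at most $(T-t)z^2$. Hence
\[
v(t,x,y)\ge-\Phi(y)+(T-t)\Big(z-\frac{s_++K}2z^2\Big),
\]
which exceeds $-\Phi(y)$ for $t<T$ and small $z$. So $v>v^\Gamma$ for $t<T$ when $\rho=0$, and the limit value is discontinuous at $\rho=0$.
\end{example}

\begin{example}[Forged entries, floors and caps]
Consider the model of Corollary \ref{cor:info} with a known $\lambda$, and now let the attacker forge up to $\varepsilon\sqrt N$ entries per unit of time. That is, $\ell(a,h)=La+h$ with $H=\{h\in\R_+^E:\sum_eh_e\le\varepsilon\}$. Assumption \ref{ass:sep} no longer holds, but case (C) does, and $k(h)=f\cdot h-\min_{h'}f\cdot h'$.

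For $q_y<0$, $M_{yy}<0$ and a given $z=L^\top f$, the best loading minimizes
\[
\frac{|M_{yy}|}2\sum_e\lambda_ef_e^2+\varepsilon|q_y|\,(\overline f+\underline f),\qquad \overline f:=\max_ef_e^+,\quad \underline f:=\max_ef_e^- .
\]
The minimizer also minimizes $\sum_e\lambda_ef_e^2$ over its own box $[-\underline f,\overline f]^E$, subject to $L^\top f=z$. With a Lagrange multiplier $\vartheta$, it is therefore
\[
f_e=\min\big\{\overline f,\ \max\{-\underline f,\ \vartheta L_e/\lambda_e\}\big\}.
\]
The reward per incident is linear in the score between a floor and a cap. This is the clipped score of robust statistics \cite{Hub,Rie}.
\end{example}

\appendix

\section{Proofs of Propositions \ref{prop:agent} and \ref{prop:sets}}\label{app:agent}

We use two published facts.
\begin{itemize}
\item In the filtration $\mathbb F$, a BSDE with Lipschitz driver and square-integrable data has a unique square-integrable solution. The solution depends continuously on the data in $L^2$ \cite{BBP}.
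\item For every matrix $\mathsf A$ there is a constant $C$ such that each nonempty polyhedron $\{w:\mathsf Aw\le\mathsf b\}$ contains a point of norm at most $C|\mathsf b|$. This is Hoffman's lemma \cite{Hof}.
\end{itemize}
Maximizers and minimizers over $A$ and $H$ are always chosen predictably, by the measurable maximum theorem.

\begin{proof}[Proof of Proposition \ref{prop:agent}]
The function $G^*$ is Lipschitz, and so are $U^A$ and $\Phi$. The first fact gives the bijection.

Under $\PP^{\alpha,\eta}$ the drift of $Y$ is $C^A+G-G^*$, with $G$ and $G^*$ evaluated at $(\sqrt Nf,f,u)$. The compensated jumps form a true martingale, because the intensities are bounded and the density is in $L^2$. So the agent's expected payoff is
\[
y+\E^{\alpha,\eta}\int_0^T\big[G(\sqrt Nf_t,f_t,u_t;\alpha_t,\eta_t)-G^*(\sqrt Nf_t,f_t,u_t)\big]dt .
\]
If $\alpha$ is a maximizer almost everywhere, the integrand is nonnegative for every $\eta$. For an arbitrary $\alpha$, let $\eta_t$ minimize $G(\cdots;\alpha_t,\cdot)$. The integrand is then nonpositive, and it is negative wherever $\alpha_t$ is not a maximizer. Since $\PP^{\alpha,\eta}\sim\PP^0$, both remaining claims follow.
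\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sets}]
We treat the three cases in turn.

\step{Step 1. Case (C), part (i).}
Let $\Lambda$ be the linear part of $a\mapsto\lambda(a,h_0)$ for a fixed $h_0$. For $w\in\cT^\perp$, the quantity $w\cdot\lambda(a,h)$ does not depend on $h$, and equals $(\Lambda^\top w)\cdot a$ up to a constant.

Let $(f,u,a,k)\in\cC$, with associated vector $\psi$. By \eqref{eq:orth}, $f\in\cT^\perp$. Put $\phi(a'):=\min_hG(\psi,f,u;a',h)$, a continuous and strictly concave function. The effort $a$ maximizes $s(\Lambda^\top f)\cdot a'+\phi(a')$ for all $s\ge0$. It therefore maximizes each of the two terms.

Set $f_N:=f+\psi/\sqrt N$, and complete it to $(f_N,u,a_N,k_N)\in\cC_N$. The effort $a_N$ maximizes $\sqrt N(\Lambda^\top f)\cdot a'+\phi_N(a')$, where $\phi_N:=\min_hG(\psi,f_N,u;\cdot,h)$ tends to $\phi$ uniformly. Hence $\phi_N(a_N)\ge\phi_N(a)$, and $a_N\to a$ by strict concavity. Finally,
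\[
k_N=G(\psi,f_N,u;a_N,\cdot)-\phi_N(a_N)\longrightarrow k\quad\text{uniformly on }H.
\]

\step{Step 2. Case (C), part (ii).}
Write $\sqrt Nf_N=\psi_N+w_N$ with $\psi_N\in\cT$ and $w_N\in\cT^\perp$. As $f_N,u_N,k_N$ are bounded, so is the oscillation of $h\mapsto\psi_N\cdot\lambda(a_N,h)$. For a unit vector $\psi\in\cT$, the oscillation of $\psi\cdot\lambda(a,\cdot)$ is positive and continuous in $(\psi,a)$. It is thus bounded below, and $\psi_N$ is bounded.

The functions $\phi_N:=\min_hG(\psi_N,f_N,u_N;\cdot,h)$ are concave and uniformly Lipschitz. Extend them to $\R^d$ with the same properties. By optimality of $a_N$, there is a supergradient $\zeta_N$ of $\phi_N$ at $a_N$ such that $\Lambda^\top w_N+\zeta_N$ lies in the outer normal cone of $A$ at $a_N$. The sequence $\zeta_N$ is bounded. A polytope has finitely many normal cones, all polyhedral. So along a subsequence this cone is a fixed cone $\mathcal K$.

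By Hoffman's lemma there is a bounded sequence $w'_N\in\cT^\perp$ with $\Lambda^\top w'_N+\zeta_N\in\mathcal K$. By concavity, $(\psi_N+w'_N,f_N,u_N)$ also implements $(a_N,k_N)$. Along a further subsequence all these quantities converge, and the limit $(\psi,f,u)$ implements the limit $(a,k)$.

Moreover $f=\lim w_N/\sqrt N$, so $f\in\cT^\perp$ and $\Lambda^\top f\in\mathcal K$. Thus each $a_N$ maximizes $(\Lambda^\top f)\cdot a'$ over $A$, and so does $a$. Consequently $(\psi+sf,f,u)$ implements $(a,k)$ for all $s\ge0$.

\step{Step 3. Case (F): the null set.}
For $a\in A$ and a map $\tau:A\setminus\{a\}\to H$, let $P(a,\tau)$ be the polyhedron of triples $(\psi,f,u)$ such that, for all $a'\ne a$ and $h,h'\in H$,
\begin{gather}
f\cdot\lambda(a,h)=f\cdot\lambda(a,h'),\qquad f\cdot\lambda(a',\tau(a'))\le f\cdot\lambda(a,h),\label{eq:P1}\\
G(\psi,f,u;a',\tau(a'))\le G(\psi,f,u;a,h).\label{eq:P2}
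\end{gather}
Each point of $P(a,\tau)$ yields an element $(f,u,a,k)$ of $\cC$, with
\[
k=G(\psi,f,u;a,\cdot)-\min_hG(\psi,f,u;a,h).
\]

Every element of $\cC$ arises in this way. For each $s$, choose $\tau_s(a')$ minimizing $G(\psi+sf,f,u;a',\cdot)$. The same map $\tau$ occurs along a sequence $s_i\to\infty$. Then \eqref{eq:P2} holds for each $\psi+s_if$. Dividing it by $s_i$ and using \eqref{eq:orth} gives \eqref{eq:P1}.

The set $D(a,\tau)$ of vectors $\delta\in\R^A$ for which $P(a,\tau)$ is nonempty is convex. Its boundary is therefore Lebesgue-null. The null set in (F) is the union of these finitely many boundaries.

Outside this set, if $P(a,\tau)$ is nonempty, it remains so after a small increase of $\delta_a$. It therefore contains a point at which all the inequalities \eqref{eq:P2} are strict. By convexity such points are dense in $P(a,\tau)$.

\step{Step 4. Case (F), parts (i) and (ii).}
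Take a point of $P(a,\tau)$ at which \eqref{eq:P2} is strict, and put $f_N:=f+\psi/\sqrt N$. Then
\[
G(\sqrt Nf_N,f_N,u;\cdot)=\sqrt N\,f\cdot\lambda+G(\psi,f,u;\cdot)+O(N^{-1/2}).
\]
By \eqref{eq:P1} and strictness, $a$ is a best response for large $N$, and its rent tends to $k$. The set of limits of sequences $\pi_N\in\cC_N$ is closed, so (i) follows by density.

For (ii), we may assume that $(f_N,u_N,k_N)\to(f,u,k)$ and that $a_N=a$. We may also assume that $(\sqrt Nf_N,f_N,u_N)$ satisfies \eqref{eq:P2} for a fixed $\tau$. Write $G_N:=G(0,f_N,u_N;\cdot)$. The vector $\psi=\sqrt Nf_N$ solves the finite linear system
\begin{align*}
\psi\cdot\big(\lambda(a,h)-\lambda(a,h')\big)&=k_N(h)-k_N(h')-G_N(a,h)+G_N(a,h'),\\
\psi\cdot\big(\lambda(a',\tau(a'))-\lambda(a,h)\big)&\le G_N(a,h)-G_N(a',\tau(a')),
\end{align*}
whose right-hand sides converge. Dividing by $\sqrt N$ gives \eqref{eq:P1} for $f$. By Hoffman's lemma these systems also have bounded solutions, so the limiting system has a solution $\psi$. Then $(\psi,f,u)\in P(a,\tau)$. Its rent has the same increments as $k$, and both have minimum zero. So $(f,u,a,k)\in\cC$.

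\step{Step 5. Case (B).}
Here $\lambda$ is even and $\ell$ is odd in $e$. So $G(\psi,f,u;\cdot)$ depends only on the even part of $\psi$ and the odd part of $f$. The odd vectors are exactly the vectors $(z\cdot\beta_e)_e$, and the even ones are exactly the vectors $(\frac12\beta_e^\top\gamma\beta_e)_e$. This proves (iii).

If $f$ is odd, $\psi$ is even and $(\psi,f,u)$ implements $(a,k)$, then $(f+\psi/\sqrt N,u,a,k)\in\cC_N$. This proves (i).
\end{proof}

\section{Proof of Theorem \ref{thm:semi}}\label{app:semi}

Write $\Xi_s:=(s,X_s,Y_s)$, and let $V^{N*}$ be the upper semicontinuous envelope of $V^N$. The \emph{flat control} is a constant control with $f=0$ and $u=0$. For $\pi\in\cC_N$ and a Borel function $\varphi$ that is $C^1$ near $p$, set
\begin{align*}
\cL_N^{\pi,h}\varphi(p)&:=\cR^{\pi,h}(p,D\varphi(p),\varphi)+\sum_e\lambda^N_e(a,h)\,\Delta_e,\\
\Delta_e&:=\varphi\big(t,(x,y)+d_e/\sqrt N\big)-\varphi(p)-D\varphi(p)\cdot d_e/\sqrt N .
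\end{align*}
Recall that $Z^N$ has drift $b^1$ and that $Y$ has drift $C^A+k$. Hence, for $\varphi$ of linear growth,
\begin{equation}\label{eq:dynkin}
\E^{\alpha,\eta}\Big[\varphi(\Xi_\rho)-\int_t^\rho C^P\,ds\Big]=\varphi(p)+\E^{\alpha,\eta}\int_t^\rho\big(\partial_t\varphi+\cL_N^{\pi_s,\eta_s}\varphi\big)(\Xi_s)\,ds .
\end{equation}
The paths have finite variation and finitely many jumps. So \eqref{eq:dynkin} only requires $\varphi$ to be $C^1$ with bounded gradient near the closure of a set in which $\Xi$ stays strictly before the stopping time $\rho$.

\begin{lemma}[Bounds and dynamic programming]\label{lem:dpp}\
\begin{itemize}
\item[\rm(i)] $V^N\in\cW$, and $|V^N(p)-g(x,y)|\le C\sqrt{T-t}$ with $C$ independent of $N$.
\item[\rm(ii)] For every control $\pi$, attack $\eta$ and stopping time $\rho$ with values in $[t,T)$,
\[
J^N(p;\pi)\le\E^{\alpha,\eta}\Big[V^{N*}(\Xi_\rho)-\int_t^\rho C^P\,ds\Big].
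\]
\item[\rm(iii)] Let $t<t'<T$, and let $\varphi\le V^N$ be continuous with linear growth. For every constant control $\pi=(f,u,a,k)\in\cC_N$ on $[t,t']$,
\[
V^N(p)\ge\inf_\eta\E^{a,\eta}\Big[\varphi(\Xi_{t'})-\int_t^{t'}C^P\,ds\Big].
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) The function $g$ is Lipschitz, and concave in $y$ with slopes in $[-s_+,-s_-]$. The function $g+\Phi$ is bounded. Changing $y$ only translates $Y$, which gives the slopes of $V^N$.

As $k\ge0$, we have $\E^{\alpha,\eta}Y_T\ge y-C(T-t)$. Jensen's inequality and \eqref{eq:moment} give the upper bound. The flat control has $|Y_T-y|\le C(T-t)$, and gives the lower bound.

(ii) Let $\Lambda^N(x,a,h)$ be the vector of all intensities. Given $\pi$, solve the Lipschitz BSDE
\[
P_s=g(X_T,Y_T)+\int_s^T\min_h\big\{R_r\cdot\Lambda^N(X_r,\alpha_r,h)-C^P(X_r,\alpha_r,h)\big\}dr-\int_s^TR_r\cdot d\cN_r .
\]
The process $P-\int_t^\cdot C^P\,dr$ is a $\PP^{\alpha,\eta}$-submartingale for every $\eta$, and a martingale for the minimizing $\eta$. Hence, for every stopping time $\rho$,
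\begin{equation}\label{eq:P}
J^N(p;\pi)=P_t=\min_\eta\E^{\alpha,\eta}\Big[P_\rho-\int_t^\rho C^P\,dr\Big].
\end{equation}

Fix $s$ and freeze the path of $\cN$ up to $s$. Under $\PP^0$ the later increments are independent of this path, and the BSDE holds pathwise. By Fubini's theorem and uniqueness,
\begin{equation}\label{eq:freeze}
P_s=J^N(\Xi_s;\pi^s)\quad\text{a.s.},
\end{equation}
where $\pi^s$ is the control with frozen past. So $P_s\le V^N(\Xi_s)$ for all rational $s$, almost surely. By right-continuity $P_\rho\le V^{N*}(\Xi_\rho)$, and (ii) follows from \eqref{eq:P}.

(iii) The set of controls does not depend on $(x,y)$. For a fixed control, $J^N(t',x,y;\pi)$ is continuous in $(x,y)$, by dominated convergence and stability of the BSDE.

Fix $\varepsilon>0$. Choose a compact ball that contains $(X_{t'},Y_{t'})$ with probability at least $1-\varepsilon$ under every $\PP^{a,\eta}$. By compactness, it splits into finitely many Borel sets, on each of which a single control achieves $J^N\ge\varphi-\varepsilon$. Outside the ball, the flat control achieves $J^N\ge V^N-C\ge\varphi-C$, by the proof of (i).

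Paste these controls to $\pi$ at time $t'$. Then \eqref{eq:P} and \eqref{eq:freeze} give (iii) up to an error $(1+C)\varepsilon$.
\end{proof}

\begin{lemma}[Properties of the Hamiltonian]\label{lem:ham}\
\begin{itemize}
\item[\rm(i)] Let $p$ and $q_x$ range over bounded sets, let $q_y$ range over a compact subset of $(-s_+,-s_-)$, and let $|w+\Phi|\le C_0$. There are $C,\delta>0$ such that, for all $x'$, $s$, $\pi$ and $h$,
\begin{gather}
w(t,x',y+s)-w(p)-q_ys\le C-\delta|s|,\label{eq:coer1}\\
\cR^{\pi,h}(p,q,w)\le C-\delta\big(|u|+k(h)\big).\label{eq:coer2}
\end{gather}
\item[\rm(ii)] Let $w\in\cW$ and $M_{yy}\le0$. If $\pi_N\in\cC_N$ is bounded along a sequence $N\to\infty$, then
\[
\limsup_N\min_h\cL^{\pi_N,h}(p,q,M,w)\le\cQ(p,q,M,w).
\]
\item[\rm(iii)] If $M_{yy}>0$, then $\cQ(p,q,M,w)=+\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Inequality \eqref{eq:coer1} follows from the asymptotic slopes of $\Phi$. It implies \eqref{eq:coer2}, because $\inf\nu_j>0$, $k\ge0$ and $q_y\le-s_-$.

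(ii) In cases (C) and (F), use Proposition \ref{prop:sets}(ii) and the continuity of $\pi\mapsto\min_h\cL^{\pi,h}$. In case (B), use Proposition \ref{prop:sets}(iii). By symmetry, replacing $f$ by $f^{\rm odd}$ adds to $\cL^{\pi,h}$ the quantity $-\frac12M_{yy}\sum_e\lambda_e(f_e-f^{\rm odd}_e)^2\ge0$.

(iii) Take $f^0\in\cO\setminus\{0\}$, odd in case (B). Let $(0,sf^0,0)$ implement $(a_s,k_s)$. Then $\pi_s:=(sf^0,0,a_s,k_s)$ belongs to $\cC$ and to every $\cC_N$, and $k_s\le C(1+|s|)$. Hence $\min_h\cL^{\pi_s,h}\ge\delta s^2-C(1+|s|)$ for some $\delta>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:semi}]
We proceed in six steps.

\step{Step 1. Growth and terminal condition.}
By Lemma \ref{lem:dpp}(i), $v^\pm\in\cW$ and $v^\pm(T,\cdot)=g$. The function $g+C\sqrt{T-t}$ is continuous, concave in $y$ and above $v^+$. So $\widehat v+\Phi$ is bounded and $\widehat v(T,\cdot)=g$.

For $s>0$, the functions $\widehat v(t,x,y-s)-s_-s$ and $\widehat v(t,x,y+s)+s_+s$ are upper semicontinuous, concave in $y$ and above $v^+$. They are therefore above $\widehat v$, which shows that $\widehat v\in\cW$.

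\step{Step 2. $v^-$ is a supersolution.}
Let $v^--\varphi$ have a local minimum, equal to zero, at $p_0=(t_0,x_0,y_0)$. Fix $\pi=(f,u,a,k)\in\cC$ and $\varepsilon>0$.

Subtract $|p-p_0|^4$ from $\varphi$, and then modify it away from $p_0$ by a partition of unity. As $v^-$ is lower semicontinuous, we can arrange that
\begin{itemize}
\item $\varphi<v^-$ except at $p_0$;
\item $\varphi\ge v^--\varepsilon$ at the finitely many points $(t_0,x_0+\theta_j(x_0),y_0+u_j)$;
\item outside a compact set, $\varphi=-C-s_+\sqrt{1+y^2}$, with $C$ so large that $\varphi\le V^N-1$ there for all $N$.
\end{itemize}
Along a subsequence, $m_N:=\inf(V^N-\varphi)$ tends to zero, and there are points $p_N\to p_0$ with $(V^N-\varphi)(p_N)\le m_N+N^{-2}$.

Take $\pi_N\to\pi$ from Proposition \ref{prop:sets}(i). Apply Lemma \ref{lem:dpp}(iii) to $\varphi+m_N$ with $t'=t_N+1/N$. By \eqref{eq:dynkin},
\[
\frac1N\ge\inf_\eta\ N\,\E^{a_N,\eta}\int_{t_N}^{t_N+1/N}\big(\partial_t\varphi+\cL_N^{\pi_N,\eta_s}\varphi\big)(\Xi_s)\,ds .
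\]
By Taylor's formula the integrand is bounded. Moreover $\cL_N^{\pi_N,h}\varphi(p)$ tends to $\cL^{\pi,h}(p_0,D\varphi,D^2\varphi,\varphi)$ as $N\to\infty$ and $p\to p_0$, uniformly in $h$. As $\pi_N$ is bounded, $\E^{a_N,\eta}|\Xi_s-p_N|\le CN^{-1/2}$ on this time interval. Letting $N\to\infty$ gives
\[
\partial_t\varphi(p_0)+\min_h\cL^{\pi,h}(p_0,D\varphi,D^2\varphi,\varphi)\le0 .
\]
Replacing the last argument by $v^-$ costs at most $C\varepsilon$. Let $\varepsilon\to0$ and take the supremum over $\pi$.

\step{Step 3. Contact points of $\widehat v$.}
Let $\widehat v-\varphi$ have a local maximum, equal to zero, at $p_0$, with $\varphi_{yy}(p_0)<0$. Adding $|p-p_0|^4$ to $\varphi$ makes the maximum strict. Put $q_y:=\varphi_y(p_0)$. Concavity of $\widehat v$ and $\varphi_{yy}(p_0)<0$ give
\begin{equation}\label{eq:tangent}
\widehat v(t_0,x_0,y_0+s)-\widehat v(p_0)-q_ys<0\qquad\text{for all }s\ne0 .
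\end{equation}
As $\widehat v\in\cW$, it follows that $q_y\in(-s_+,-s_-)$.

Let $B_r$ be the open ball of radius $r$ around $p_0$. Fix $r$ so small that, on $\overline B_{2r}$, we have $0<t<T$, $\varphi_{yy}<0$, and $\widehat v<\varphi$ except at $p_0$. We also require $2r<|\theta_j(x_0)|$ whenever $\theta_j(x_0)\ne0$.

We claim that $v^+(p_0)=\varphi(p_0)$. Otherwise, by upper semicontinuity, there is $\iota>0$ such that $v^+\le\varphi-\iota$ on $\overline B_{2r}$ and $\widehat v\le\varphi-\iota$ on $\overline B_{2r}\setminus B_r$. Replace $\widehat v$ by $\min(\widehat v,\varphi-\iota)$ on $B_{2r}$. The new function is upper semicontinuous and above $v^+$. It is locally concave in $y$, hence concave in $y$. It is smaller than $\widehat v$ at $p_0$, a contradiction.

Thus, along a subsequence, there are points $p'_N\to p_0$ with $V^N(p'_N)-\varphi(p'_N)\to0$.

\step{Step 4. Controls that do well against every attack.}
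Let $0<r'<r$. Choose $0<\iota\le r'$ such that $\widehat v\le\varphi-2\iota$ on $\overline B_{2r}\setminus B_{r'}$. For large $N$ we have $V^{N*}\le\varphi-\iota$ on this compact set. Define
\[
\varphi_N:=\varphi\ \text{ on }B_{2r},\qquad \varphi_N:=V^{N*}+\iota\ \text{ outside }B_{2r}.
\]
Then $V^{N*}\le\varphi_N-\iota$ everywhere outside $B_{r'}$.

Suppose that $\partial_t\varphi+\min_h\cL_N^{\pi,h}\varphi_N\le0$ on $\overline B_{r'}$ for all $\pi\in\cC_N$. Start from $p'_N$ with any control, and let $\rho<T$ be the exit time of $\Xi$ from $B_{r'}$. Up to time $\rho$, let $\eta_s$ minimize $h\mapsto\cL_N^{\pi_s,h}\varphi_N(\Xi_{s-})$. Lemma \ref{lem:dpp}(ii) and \eqref{eq:dynkin} give $J^N(p'_N;\pi)\le\varphi(p'_N)-\iota$. Hence $V^N(p'_N)\le\varphi(p'_N)-\iota$, which is false for large $N$.

Now let $r'\to0$ and take a diagonal sequence. We obtain $N\to\infty$, $\iota=\iota_N\to0$, points $p_N\to p_0$ and quadruples $\pi_N=(f_N,u_N,a_N,k_N)\in\cC_N$ such that
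\begin{equation}\label{eq:good}
\partial_t\varphi(p_N)+\cL_N^{\pi_N,h}\varphi_N(p_N)>0\qquad\text{for all }h\in H .
\end{equation}

\step{Step 5. The sequence $\pi_N$ is bounded.}
The functions $\varphi_N+\Phi$ are uniformly bounded, so \eqref{eq:coer1} and \eqref{eq:coer2} apply to them. Call a type $e$ \emph{near} if $p_N+(0,d_e/\sqrt N)\in B_{2r}$, and \emph{far} otherwise.

For a near type, Taylor's formula and the negativity of $\varphi_{yy}$ on $\overline B_{2r}$ give
\[
\lambda^N_e\Delta_e\le C-\delta f_{N,e}^2 .
\]

Suppose that some type is far infinitely often. Pass to a subsequence along which the set of far types is fixed, and along which $f_{N,e}/\sqrt N$ has a limit $s_e\in[-\infty,\infty]$ for each far type. Necessarily $|s_e|\ge2r$.
\begin{itemize}
\item If $s_e$ is infinite, then $\Delta_e\to-\infty$ by \eqref{eq:coer1}.
\item If $s_e$ is finite, then $v^+\le\widehat v$ and \eqref{eq:tangent} give $\limsup\Delta_e<0$.
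\end{itemize}
In both cases $\lambda_e^N\Delta_e\to-\infty$. All other terms of \eqref{eq:good} are bounded above, which is a contradiction.

So all types are near for large $N$. Then \eqref{eq:good} yields $|f_N|^2+|u_N|+k_N(h)\le C$ for every $h$.

\step{Step 6. $\widehat v$ is a subsolution.}
We may assume that $u_N\to u$. For each $j\in E'$ we claim that
\[
\limsup_N\varphi_N\big(t_N,x_N+\theta_j(x_N),y_N+u_{N,j}\big)\le\widehat v\big(t_0,x_0+\theta_j(x_0),y_0+u_j\big)+Cr,
\]
with $C$ independent of $r$. Along indices for which the point on the left is outside $B_{2r}$, this follows from $v^+\le\widehat v$. If the point is inside $B_{2r}$ infinitely often, then $\theta_j(x_0)=0$ and $|u_j|\le2r$. In that case it suffices to note that $\varphi$ and $\widehat v$ agree at $p_0$ and are Lipschitz in $y$ near $p_0$.

Since $\widehat v$ is Lipschitz in $y$ and $\pi_N$ is bounded, Taylor's formula now gives, uniformly in $h$,
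\[
\cL_N^{\pi_N,h}\varphi_N(p_N)\le\cL^{\pi_N,h}\big(p_0,D\varphi(p_0),D^2\varphi(p_0),\widehat v\big)+Cr+o(1).
\]
By \eqref{eq:good} and Lemma \ref{lem:ham}(ii),
\[
\partial_t\varphi(p_0)+\cQ\big(p_0,D\varphi(p_0),D^2\varphi(p_0),\widehat v\big)\ge-Cr.
\]
Letting $r\to0$ completes the proof.
\end{proof}

\section{Proof of Proposition \ref{prop:comparison}}\label{app:comparison}

We use second order semijets in all the variables $(t,x,y)$, as in \cite{CIL}. Of such a jet we record the time derivative $q_t$, the gradient $q$ in $(x,y)$, and the Hessian $M$ in $(x,y)$.

\step{Step 1. A strict supersolution.}
Since $s_-<s_+$, there is a smooth function $\Psi$ with $\Psi''>0$ whose derivative takes values in a compact subset of $(s_-,s_+)$. Then $\Phi-\Psi\to+\infty$ as $|y|\to\infty$.

Set $\chi(t,y):=K(1+T-t)-\Psi(y)$. For $K$ large we have $\chi\ge w$. Since $k\ge0$ and $\Psi'>0$, for $K$ large we also have, for all $\pi\in\cC$ and $h\in H$,
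\[
\partial_t\chi+\cL^{\pi,h}(p,D\chi,D^2\chi,\chi)\le-1-\sum_j\nu_j\big[\Psi(y+u_j)-\Psi(y)-\Psi'(y)u_j\big].
\]
When $y$ stays in a bounded set, the right-hand side is at most $-\frac12-\delta_0|u|$ for some $\delta_0>0$, by strict convexity of $\Psi$.

For $\varepsilon\in(0,1)$ let $w^\varepsilon:=(1-\varepsilon)w+\varepsilon\chi$. Every subjet of $w$ has $q_y\in[-s_+,-s_-]$, and has $M_{yy}\le0$ by Lemma \ref{lem:ham}(iii). Moreover $\cL^{\pi,h}$ is affine in $(q,M,w)$. Hence every subjet of $w^\varepsilon$ at a point with $0<t<T$ satisfies
\begin{gather}
M_{yy}\le-\varepsilon\Psi''(y),\qquad q_y\in\mathcal I_\varepsilon,\label{eq:strict1}\\
q_t+\min_h\cL^{\pi,h}(p,q,M,w^\varepsilon)\le-\varepsilon\big(\tfrac12+\delta_0|u|\big)\qquad\text{for all }\pi\in\cC,\label{eq:strict2}
\end{gather}
where $\mathcal I_\varepsilon$ is a compact subset of $(-s_+,-s_-)$. These relations pass to limiting subjets. For \eqref{eq:strict2}, fix $\pi$ and use the lower semicontinuity of $w^\varepsilon$ in the nonlocal term.

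It suffices to prove that $v\le w^\varepsilon$ for $t>0$, for every $\varepsilon$.

\step{Step 2. Limiting superjets of $v$.}
We show that the subsolution inequality holds for every limiting superjet of $v$ with $M_{yy}<0$ and $q_y\in(-s_+,-s_-)$.

Take approximating jets $(q^i_t,q^i,M^i)$ at points $p_i\to p$ with $v(p_i)\to v(p)$. For large $i$ there is $\pi_i\in\cC$ such that
\[
q^i_t+\min_h\cL^{\pi_i,h}(p_i,q^i,M^i,v)\ge-1/i .
\]
By \eqref{eq:coer2} and $M_{yy}<0$, the sequence $\pi_i$ is bounded. The function $v$ is upper semicontinuous, and Lipschitz in $y$. Therefore
\[
\cL^{\pi_i,h}(p_i,q^i,M^i,v)\le\cL^{\pi_i,h}(p,q,M,v)+o(1)
\]
uniformly in $h$. Hence $q_t+\cQ(p,q,M,v)\ge0$.

\step{Step 3. Doubling the variables.}
Suppose that $v>w^\varepsilon$ at some point with $t>0$. Let $\omega(p):=\sqrt{1+|x|^2}+1/t$. For small $\kappa>0$ we have $\sup(v-w^\varepsilon-\kappa\omega)>0$. For $\delta>0$ consider
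\[
v(p)-w^\varepsilon(p')-\kappa\,\omega(p)-\frac{|p-p'|^2}{2\delta}.
\]
We have $v(p)-w^\varepsilon(p')\le C-\varepsilon(\Phi-\Psi)(y)+s_+|y-y'|$. So this function attains its maximum, which is positive, at some pair $(p,p')$.

As $\delta\to0$, these pairs stay in a compact set on which $t$ is bounded away from zero, and $|p-p'|^2/\delta\to0$ by \cite[Lemma 3.1]{CIL}. Since $v\le w\le w^\varepsilon$ at time $T$, we have $0<t,t'<T$ for small $\delta$.

Write $(q_t,q):=(p-p')/\delta$. The theorem on sums \cite[Theorem 3.2]{CIL} provides a limiting superjet $(q_t,q,M)$ of $v-\kappa\omega$ at $p$, and a limiting subjet $(q_t,q,M')$ of $w^\varepsilon$ at $p'$, such that
\begin{equation}\label{eq:sums}
d^\top Md-d'^\top M'd'\le\frac3\delta|d-d'|^2\qquad\text{for all }d,d'\in\R^{n+1}.
\end{equation}
By \eqref{eq:strict1}, $M_{yy}\le M'_{yy}<0$ and $q_y\in\mathcal I_\varepsilon$. The function $\omega$ does not depend on $y$, and $\partial_t\omega\le0$. So Step 2 gives
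\begin{equation}\label{eq:sub}
q_t+\cQ\big(p,q+\kappa D\omega,M+\kappa D^2\omega,v\big)\ge0 .
\end{equation}

\step{Step 4. Conclusion.}
Fix $\pi\in\cC$ and $h\in H$. We compare the operators at $p$ and $p'$ term by term.
\begin{itemize}
\item The terms $k(h)q_y$ coincide.
\item The vectors $d_e$ at $p$ and $p'$ have the same last coordinate $f_e$. By \eqref{eq:sums}, the second order term at $p$ exceeds that at $p'$ by at most $C|x-x'|^2/\delta+C\kappa$.
\item The terms in $b$, $C^A$ and $C^P$ differ by at most $C(|x-x'|^2/\delta+|x-x'|+\kappa)$.
\item By maximality of $(p,p')$,
\begin{multline*}
v(t,x+\theta_j(x),y+u_j)-v(p)\\ \le w^\varepsilon(t',x'+\theta_j(x'),y'+u_j)-w^\varepsilon(p')+C\kappa+C|x-x'|^2/\delta .
\end{multline*}
Replacing $\nu^0(x)$ by $\nu^0(x')$ then costs at most $C|x-x'|(1+|u|)$.
\end{itemize}
The constants do not depend on $\pi,h,\kappa,\delta$. Together with \eqref{eq:strict2}, this gives
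\[
q_t+\min_h\cL^{\pi,h}\big(p,q+\kappa D\omega,M+\kappa D^2\omega,v\big)\le-\frac\varepsilon2-\varepsilon\delta_0|u|+C\kappa+o(1)\,(1+|u|),
\]
where $o(1)\to0$ as $\delta\to0$, uniformly in $\pi$. Choose $\kappa$ with $C\kappa\le\varepsilon/8$, and then $\delta$ small. The right-hand side is at most $-\varepsilon/4$ for every $\pi\in\cC$. This contradicts \eqref{eq:sub}. \qed

\end{document}
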